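# Clustering Hypergraphs from Pairwise Counts: Sharp Thresholds and the Price of Clique Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraphs are often clustered through their *clique expansion*, the matrix that counts the hyperedges shared by each pair of nodes. In the hypergraph stochastic block model with logarithmic degrees this loses nothing, because the hypergraph can be rebuilt from the matrix. At densities where it cannot be rebuilt, the loss has been unknown. We find the sharp threshold for exact recovery of the clusters from the matrix at degree $n^\delta$. The result covers any fixed number $K$ of clusters, uniform and non-uniform hypergraphs, and all exponents $\delta$ except one for each hyperedge size.

Hyperedges of size $d$ contribute their full information when $\delta<\frac{d-1}{d+1}$. Above this exponent they contribute only a pairwise part, which is pooled with the pairwise parts of the smaller sizes. In the $d$-uniform case, clique expansion then multiplies the number of hyperedges needed by exactly $K^{d-2}/(d-1)$. A polynomial-time algorithm attains the threshold, and below it the success probability of every estimator tends to zero.

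## 1 Introduction

Many data sets record interactions among groups, such as the authors of a paper or the items in a basket. A standard way to cluster them is to replace the hypergraph by its *similarity matrix* $A$, where $A_{ij}$ counts the hyperedges containing $i$ and $j$, and to run a graph algorithm [2]. Sometimes these counts are all that was recorded.

The hypergraph stochastic block model (HSBM) is the usual setting for measuring the cost of this reduction. Its exact recovery threshold is known when the whole hypergraph is observed [3, 4, 5]. Gaudio and Joshi [6] asked for the threshold when only $A$ is observed. Bresler, Guo and Polyanskiy [7] answered this for logarithmic degrees: the hypergraph can be reconstructed from $A$, so the two thresholds agree. They also raised the general question of when it is optimal to work with the projection.

Reconstruction cannot answer that question at higher densities. Once the degree of a random $d$-uniform hypergraph is $n^\delta$ with $\delta>\frac{d-1}{d+1}$, even partial reconstruction is impossible [8]. This does not imply that clustering becomes harder. The label of a node is decided by a sum over polynomially many hyperedges, and $A$ can reveal a sum without revealing any of its terms. The degree of a node is one example. We therefore ask:

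> *Exactly how much information about the clusters survives clique expansion?*

Our starting point is the work of Ma, Zhang and Wang [1] on matrix completion with social hypergraphs. They show that each hyperedge size, or *layer*, adds its own term to the error exponent of a single node. They attain the sum by clustering a clique expansion coarsely and then refining each label with a score that weights the layers separately. We carry out this layer-by-layer accounting when the layers are not observed.

**Main Contributions.** There are three.

First, we give a polynomial-time algorithm, CCR (Clique-Corrected Refinement), whose only data is $A$. It imitates a layer-weighted score by signed clique counts. It recovers the clusters whenever an explicit exponent $\gamma$ exceeds one (Theorem 1).

Second, we prove that all estimators fail when $\gamma<1$ (Theorem 2). To our knowledge this is the first converse for the similarity matrix that is stronger than the converse for the hypergraph. The obstacle is that the likelihood of $A$ is a sum over the clique decompositions of a random multigraph. We avoid estimating this sum. An entropy identity determines the posterior probability of a single hyperedge, and this suffices to bound the Fisher information in the relevant direction.

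Third, the formula for $\gamma$ gives the exact price of clique expansion. It is a step function of $\delta$, and we list all cases in which there is no loss.

**Related Works.** Semidefinite and spectral methods based on $A$ are analyzed in [3, 6, 9, 10]. At polynomial degrees, [9] gives a sufficient condition of the right order in the uniform case, and [6] treats a fixed ratio of hyperedge probabilities, which is far above the threshold. Planted cliques observed through $A$ are studied in [13].

The exponent $\frac{d-1}{d+1}$ comes from [7, 8], as do the use of cliques to estimate hyperedges and the counting of clique covers. For a uniform hypergraph below this exponent, the absence of loss is essentially due to those works. Reconstruction from non-uniform and noisy projections is considered in [11, 12].

Our initialization is the method of Guédon and Vershynin [14], and the error-halving argument follows [1, 15]. Differentiating an entropy and comparing its integral with a global bound is the idea behind area theorems in coding [16] and all-or-nothing results such as [17]. Splitting a sum into independent parts to bound its Fisher information goes back to Stam [18].

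**Notations.** We write $[n]=\{1,\dots,n\}$, and $y_S$ is the restriction of a vector $y$ to $S$. Logarithms are natural unless a base is shown. Entropy, relative entropy and total variation distance are denoted by $\mathrm{Ent}$, $\mathrm{KL}$ and $\mathrm{TV}$.

## 2 Problem Statement

**Model.** Fix $K\ge2$ and a finite nonempty set $\mathcal D\subset\{2,3,\dots\}$ of hyperedge sizes, with largest element $L$. Fix constants $b_d,s_d>0$ for $d\in\mathcal D$ and an exponent $0<\delta<\min\mathcal D-1$. Put

$$
D=n^\delta,\qquad \varepsilon=\sqrt{\frac{\log n}{D}},\qquad \beta_d=\frac{b_dD}{\binom{n-1}{d-1}},\qquad \alpha_d=(1+s_d\varepsilon)\beta_d .
$$

The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$. Given $z$, each set $e\subset[n]$ with $|e|=d\in\mathcal D$ is a hyperedge independently. Its probability is $\alpha_d$ if all its nodes have the same label, and $\beta_d$ otherwise. We write $H_e$ for its indicator and $\beta_e=\beta_{|e|}$.

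The upper bound on $\delta$ says that the probabilities are polynomially small. The choice of $\varepsilon$ is the scale on which exact recovery undergoes its transition.

**Observations.** The learner knows the parameters and sees only the counts

$$
A_{ij}=\sum_{e\supseteq\{i,j\}}H_e,\qquad i\ne j .
$$

**Objectives.** An estimator achieves *exact recovery* if it outputs the partition of $[n]$ induced by $z$.

**Definition 1.** A layer $d\in\mathcal D$ is *visible* if $d\ge3$ and $\delta<\frac{d-1}{d+1}$. Otherwise it is *hidden*. The sets of visible and hidden layers are $\mathcal V$ and $\mathcal U$. The exponent $\delta$ is *noncritical* if $\delta\ne\frac{d-1}{d+1}$ for every $d\in\mathcal D$ with $d\ge3$.

## 3 CCR: An Efficient Clustering Algorithm

Let $\mathbb E_0$ denote expectation when every $e$ has probability $\beta_e$. Define

$$
\kappa=\frac{\sum_{d\in\mathcal U}(d-1)b_ds_dK^{2-d}}{\sum_{d\in\mathcal U}(d-1)b_d},
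$$

with $\kappa=0$ if $\mathcal U$ is empty. For $x\in[K]^{d-1}$, let $\ell^k(x)$ count the coordinates equal to $k$, and set

$$
g^k(x)=\begin{cases}s_d\,\mathbb 1\{\ell^k(x)=d-1\},&d\in\mathcal V,\\ \kappa\,\ell^k(x),&d\in\mathcal U.\end{cases}
$$

Given a labelling $y$, the *ideal score* of label $k$ at node $i$ is

$$
T_i^k(y)=\sum_{e\ni i}g^k(y_{e\setminus i})\,(H_e-\beta_e).
$$

Since all hidden layers share the coefficient $\kappa$, this score can be computed from $A$ and the visible hyperedges. The algorithm substitutes estimates for the latter.

> **Algorithm 1: CCR**
>
> **Input:** the matrix $A$.
>
> **Stage 1.** Compute a coarse labelling $y$ by semidefinite programming.
>
> **Stage 2.** Compute $\widehat H_e$ in (1) for all $e$ with $|e|\in\mathcal V$.
>
> **Stage 3.** Repeat $\lceil\log_2n\rceil$ times: simultaneously for all $i$, replace $y_i$ by $\arg\max_k\widehat T_i^k(y)$, with $\widehat T$ as in (2).
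>
> **Output:** the partition induced by $y$.

**Algorithm Description.**

*Stage 1 (Coarse clustering).* Let $\vartheta=\frac{\varepsilon D}{n}\sum_{d\in\mathcal D}(d-1)b_ds_dK^{2-d}$. Put $\widetilde A_{ij}=A_{ij}-\mathbb E_0A_{ij}-\vartheta/2$ for $i\ne j$, and $\widetilde A_{ii}=0$. Let $\widehat Z$ maximize $\langle\widetilde A,Z\rangle$ over positive semidefinite matrices with unit diagonal and nonnegative entries.

Then repeat the following $K$ times. Among the $\ell_1$-balls of radius $n/(2K)$ centered at rows of $\widehat Z$, take one containing the most unassigned rows, and give those rows a new label. Label the remaining rows arbitrarily.

*Stage 2 (Estimating the visible layers).* Set

$$
\widehat H_e=\sum_{S\supseteq e,\ |S|\le L}(-1)^{|S|-|e|}\prod_{\{i,j\}\subseteq S}A_{ij}. \tag{1}
$$

The product counts cliques on $S$ with multiplicity. The signs cancel cliques that come from a larger hyperedge.

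*Stage 3 (Local refinement).* The score is

$$
\widehat T_i^k(y)=\kappa\sum_{j\ne i:\,y_j=k}(A_{ij}-\mathbb E_0A_{ij})+\sum_{e\ni i:\,|e|\in\mathcal V}(g^k-\kappa\ell^k)(y_{e\setminus i})\,(\widehat H_e-\mathbb E_0\widehat H_e). \tag{2}
$$

Replacing $\widehat H$ by $H$ in (2) gives exactly $T_i^k(y)$.

**Computational Complexity.** It suffices to solve the semidefinite program to additive error one. All sums above have $n^{O(1)}$ terms, including the expansions of the expectations. The running time is therefore polynomial for fixed $K$ and $L$.

## 4 Theoretical Guarantees of CCR

**Definition 2.** The *projected exponent* is

$$
\gamma=\sum_{d\in\mathcal V}\frac{b_ds_d^2}{4K^{d-1}}+\frac{\Big(\sum_{d\in\mathcal U}(d-1)b_ds_dK^{2-d}\Big)^2}{4K\sum_{d\in\mathcal U}(d-1)b_d}, \tag{3}
$$

where the second term is zero if $\mathcal U$ is empty.

**Theorem 1.** *If $\gamma>1$, then CCR achieves exact recovery with probability tending to one.*

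The proof is in Appendix B. It does not require $\widehat H_e=H_e$ for all $e$. The number of spurious cliques at a node can be much larger than the margin between two scores, and we show that their centered contributions cancel.

## 5 An Information-theoretic Converse and the Sharp Threshold

**Theorem 2.** *Let $\delta$ be noncritical. If $\gamma<1$, then every estimator based on $A$ achieves exact recovery with probability tending to zero.*

The proof is in Appendix C. Together, the theorems show that $\gamma=1$ is the sharp threshold and that CCR attains it.

For comparison, the threshold with the whole hypergraph observed is $\gamma_{\rm full}=1$, where

$$
\gamma_{\rm full}=\sum_{d\in\mathcal D}\frac{b_ds_d^2}{4K^{d-1}}=\lim_{n\to\infty}\frac1{\log n}\sum_{d\in\mathcal D}\frac{\binom{n-1}{d-1}}{K^{d-1}}\big(\sqrt{\alpha_d}-\sqrt{\beta_d}\big)^2 .
$$

This is the sum over layers found in [1, 5]. Our proofs also give this threshold, by treating all layers as visible and using $H$ in place of $\widehat H$.

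**The price of clique expansion.** For $\mathcal D=\{d\}$ with $d\ge3$, formula (3) becomes

$$
\gamma=\begin{cases}\gamma_{\rm full},&0<\delta<\frac{d-1}{d+1},\\[4pt] \dfrac{d-1}{K^{d-2}}\,\gamma_{\rm full},&\frac{d-1}{d+1}<\delta<d-1.\end{cases}
$$

The exponent is linear in $b_d$. So in the second range, at a given ratio $\alpha_d/\beta_d$, a learner who sees $A$ needs $K^{d-2}/(d-1)$ times as many hyperedges. The factor is $4/3$ for $(K,d)=(2,4)$ and $250$ for $(K,d)=(10,5)$.

**The additional price of mixing layers.** By Cauchy–Schwarz, the second term of (3) is at most

$$
\sum_{d\in\mathcal U}\frac{d-1}{K^{d-2}}\cdot\frac{b_ds_d^2}{4K^{d-1}},
$$

with equality exactly when $s_dK^{2-d}$ is constant on $\mathcal U$. This second loss arises because the learner cannot tell which hidden layer produced a given count. It follows that $\gamma=\gamma_{\rm full}$ in precisely three cases:

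- $\mathcal U\subseteq\{2\}$;
- $K=2$ and $\mathcal U=\{3\}$;
- $K=2$, $\mathcal U=\{2,3\}$ and $s_3=2s_2$.

As an example, take $K=3$, $\mathcal D=\{2,3,4\}$, $s_d=1$ and $b_d=b$.

| Range of $\delta$ | Hidden layers | Threshold for $b$ from $A$ | Threshold for $b$ from $H$ |
|---|---|---|---|
| $(0,1/2)$ | $2$ | $108/13$ | $108/13$ |
| $(1/2,3/5)$ | $2,3$ | $81/7$ | $108/13$ |
| $(3/5,1)$ | $2,3,4$ | $18$ | $108/13$ |

**Remark 1.** We do not determine the threshold at a critical exponent. There Theorem 1 holds with the critical layer counted as hidden, and the proof of Theorem 2 applies with it counted as visible.

## References

[1] Z. Ma, Q. Zhang, Z. Wang. Matrix completion with hypergraphs: sharp thresholds and efficient algorithms. arXiv:2401.08197, 2024.

[2] S. Agarwal, K. Branson, S. Belongie. Higher order learning with graphs. ICML, 2006.

[3] C. Kim, A. S. Bandeira, M. X. Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884, 2018.

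[4] Q. Zhang, V. Y. F. Tan. Exact recovery in the general hypergraph stochastic block model. arXiv:2105.04770, 2021.

[5] I. Dumitriu, H. Wang. Optimal and exact recovery on general non-uniform hypergraph stochastic block model. arXiv:2304.13139, 2023.

[6] J. Gaudio, N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. COLT, 2023.

[7] G. Bresler, C. Guo, Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. COLT, 2024.

[8] G. Bresler, C. Guo, Y. Polyanskiy, A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

[9] J. Lee, D. Kim, H. W. Chung. Robust hypergraph clustering via convex relaxation of truncated MLE. IEEE J. Sel. Areas Inf. Theory, 2020.

[10] K. Alaluusua, K. Avrachenkov, B. R. V. Kumar, L. Leskelä. Multilayer hypergraph clustering using the aggregate similarity matrix. WAW, 2023.

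[11] A. Morgan, C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268, 2026.

[12] S. Gong, Z. Li, Q. Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527, 2025.

[13] K. Alaluusua, B. R. V. Kumar. Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691, 2026.

[14] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields, 2016.

[15] K. Ahn, K. Lee, H. Cha, C. Suh. Binary rating estimation with graph side information. NeurIPS, 2018.

[16] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans. Inf. Theory, 2008.

[17] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. NeurIPS, 2020.

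[18] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[19] C. McDiarmid, B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. Random Structures & Algorithms, 2006.

# Appendix

**Outline.** Appendix A collects conventions and tools. Appendices B and C derive the two theorems from ten lemmas, which are proved in Appendix D.

## A Preliminaries

**Conventions.** All statements are for large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We put $\mu=\varepsilon D=\sqrt{D\log n}$. A labelling is *balanced* if each cluster size is within $n^{2/3}$ of $n/K$. The true labelling is balanced with probability $1-o(1)$.

**Two estimates.** For every set $S$ of $\sigma\ge1$ nodes,

$$
\sum_{e\supseteq S}\beta_e\le CDn^{1-\sigma}. \tag{4}
$$

For balanced $z$, every node $i$ and all $k\ne k'$,

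$$
\sum_{e\ni i}\beta_e\,(g^k-g^{k'})^2(z_{e\setminus i})=(8\gamma+o(1))D. \tag{5}
$$

Indeed, the labels of a uniformly chosen set of $d-1$ nodes are asymptotically independent and uniform. Under that law, $(g^k-g^{k'})^2$ has mean $2s_d^2K^{1-d}$ for $d\in\mathcal V$ and $2\kappa^2(d-1)/K$ for $d\in\mathcal U$. Multiplying by $b_dD$ and summing gives (5).

**Tools.** Besides the inequalities of Harris and Pinsker, we use the following.

- *Bernstein.* A sum of independent centered variables bounded by $B$, with total variance at most $V$, exceeds $u$ with probability at most $\exp(-u^2/(2V+2Bu/3))$.
- *Grothendieck* (see [14]). If $Z\succeq0$ has unit diagonal, then $|\langle E,Z\rangle|\le2\max_{u,v\in\{\pm1\}^n}u^\top Ev$ for every real matrix $E$.
- *Self-bounding functions* [19]. Let $f\ge0$ be a function of independent variables, and let $f_e$ be its infimum over coordinate $e$. Suppose $f-f_e\le1$ for all $e$ and $\sum_e(f-f_e)\le Bf$, where $B\ge1$. Then $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-u^2/(2B(\mathbb Ef+u)))$.

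## B Proof of Theorem 1

In this appendix and in the proofs of Lemmas 1–5, we condition on a balanced $z$. All bounds are uniform in $z$.

### B.1 Analysis of Stage 1: Coarse Clustering

**Lemma 1.** *With probability $1-o(1)$, Stage 1 mislabels $o(n)$ nodes, up to a permutation of the labels.*

The later stages treat the labels symmetrically, so we take this permutation to be the identity.

### B.2 Analysis of Stage 2: Spurious Cliques

If $\mathcal V$ is empty, then $\widehat T=T$ and this subsection is not needed. Otherwise, let $S$ range over the sets with $\min\mathcal V\le|S|\le L$. Each satisfies $\delta<\frac{|S|-1}{|S|+1}$.

A *cover* of $S$ assigns to each pair in $S$ a possible hyperedge containing that pair. It is *present* if all assigned hyperedges are present, and *spurious* if the assignment is not constant. Let $F_S$ count the present spurious covers of $S$. Then

$$
\prod_{\{i,j\}\subseteq S}A_{ij}=\sum_{f\supseteq S}H_f+F_S .
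$$

Inclusion–exclusion gives

$$
\widehat H_e=H_e+\sum_{S\supseteq e}(-1)^{|S|-|e|}F_S . \tag{6}
$$

**Lemma 2.** *(a) There is $c_1>0$ such that $\mathbb EF_S\le n^{-c_1}Dn^{1-|S|}$ for all $S$.*

*(b) For all fixed $\eta,q>0$, with probability at least $1-n^{-q}$, no hyperedge is used by more than $n^\eta$ present covers.*

**Lemma 3.** *There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. Fix $\tau>0$. For every set $I$ of $m\ge1$ nodes, and all deterministic weights $|w_S|\le1$ that vanish unless $S$ meets $I$,*

$$
\mathbb P\Big(\mathcal G\cap\Big\{\Big|\sum_Sw_S(F_S-\mathbb E_0F_S)\Big|>\tau m\mu\Big\}\Big)\le\exp(-mn^c).
$$

### B.3 Analysis of Stage 3: Exact Recovery

**Lemma 4.** *If $\gamma>1$, there is $\tau>0$ such that, with probability $1-o(1)$,*

$$
T_i^{z_i}(z)-T_i^k(z)\ge5\tau\mu\qquad\text{for all }i\text{ and all }k\ne z_i .
$$

**Lemma 5.** *For every $\tau>0$ there is $\rho\in(0,1)$ such that the following holds with probability $1-o(1)$. For every labelling $y$ that differs from $z$ at $s\le\rho n$ nodes, at most $s/2$ nodes $i$ satisfy*

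$$
\max_k|\widehat T_i^k(y)-T_i^k(z)|>2\tau\mu .
$$

Assume the conclusions of Lemmas 1, 4 and 5. In each round, every node outside the exceptional set of Lemma 5 receives its true label. The number of errors starts below $\rho n$ and is at least halved in each round. After $\lceil\log_2n\rceil$ rounds it is zero. This proves Theorem 1. $\square$

## C Proof of Theorem 2

Part 1 shows that a certain change in the hyperedge probabilities at one node cannot be detected from $A$. Part 2 shows that the model contains atypical nodes at which switching the label amounts to this change.

### C.1 Part 1: A Change That Pairwise Counts Cannot Detect

Assume for now that $\mathcal U$ is nonempty. Let $\mathcal E$ be the family of sets whose size lies in $\mathcal U$. We will split the hidden layers into $R$ random pieces, each with a sparse projection. Put

$$
(x,R)=\begin{cases}(1-\delta,\ 1),&\delta<1,\\[2pt] \big((\min\mathcal D-1-\delta)/L^2,\ \lceil n^{\delta-1+x}\rceil\big),&\delta\ge1,\end{cases}
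$$

and define

$$
\beta_*=2\max_d\beta_d,\qquad a=\frac{1-\beta_*}{R},\qquad p=a\sum_{d\in\mathcal U}\binom{n-2}{d-2}\beta_d=\Theta(n^{-x}).
$$

With $m_e=\binom{|e|}2$, let

$$
M=\binom n2p=\sum_{e\in\mathcal E}a\beta_em_e .
$$

These choices have three properties.

- **(P1)** If $|S|=\sigma\ge3$, then $\sum_{e\in\mathcal E,\,e\supseteq S}a\beta_e\le n^{-c}p^{\binom\sigma2}$.
- **(P2)** If $e\in\mathcal E$ and $|e|\ge3$, then $\beta_e\le n^{-c}p^{m_e}$.
- **(P3)** If $2\in\mathcal U$, then $a\ge1-n^{-c}$.

For (P1), the sum is zero if $\sigma>\max\mathcal U$, and is $O(pn^{2-\sigma})$ otherwise. The required inequality $\sigma-2+x>x\binom\sigma2$ is equivalent to $x<2/(\sigma+1)$. This holds by noncriticality when $\delta<1$, and by the choice of $x$ when $\delta\ge1$.

Property (P2) says $d-1-\delta>x\binom d2$ for hidden $d\ge3$. When $\delta<1$ this is the previous inequality with $\sigma=d$. When $\delta\ge1$ it follows from the choice of $x$. Finally, $2\in\mathcal U$ forces $\delta<1$ and $R=1$, which gives (P3).

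**The reference model.** One piece is described by the following model, which has no labels and a parameter $t\in[0,1]$. Include each $e\in\mathcal E$ in a *host* $\mathcal B$ independently with probability $a$. Given $\mathcal B$, draw independent $X_e\sim\mathrm{Bern}(t\beta_e)$ for $e\in\mathcal B$, and set $X_e=0$ otherwise. Let $W$ be the similarity matrix of $X$. The observation is $Y=(\mathcal B,W)$.

Define the event

$$
\mathcal C_e=\{e\in\mathcal B,\text{ and }W_{ij}\ge1\text{ for all pairs }\{i,j\}\subseteq e\},
$$

and let $r_e=\mathbb P(\mathcal C_e\mid e\in\mathcal B)$.

**Lemma 6.** *There is $c_0>0$ such that the following holds uniformly for $n^{-c_0}\le t\le1$. Let $e,e'\in\mathcal E$, possibly equal, and let $G$ be the set of pairs contained in $e$ or in $e'$. Then*

$$
\mathbb P\big(W_{ij}\ge1\text{ for all }\{i,j\}\in G\ \big|\ e,e'\in\mathcal B\big)=(1+O(n^{-c}))(tp)^{|G|}.
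$$

The next lemma is the main step. Once we know whether $\mathcal C_e$ holds, the rest of $Y$ says almost nothing about $X_e$.

**Lemma 7.** *There is $t\in[1/4,1/2]$ such that, with*

$$
\lambda_e=t\beta_e,\qquad \pi_e=\mathbb E[X_e\mid Y],\qquad \widetilde\pi_e=\frac{\lambda_e}{r_e}\mathbb 1_{\mathcal C_e},
$$

*we have $\sum_{e\in\mathcal E}\mathbb E|\pi_e-\widetilde\pi_e|\le n^{-c}M$.*

Fix this $t$. Write $p_d=at\beta_d\binom{n-2}{d-2}$ for $d\in\mathcal U$. Then $\sum_dp_d=tp$, and $p_d$ is proportional to $(d-1)b_d$.

**Lemma 8.** *For all coefficients $|\omega_d|\le1$,*

$$
\sum_{|S|=3}\mathbb E\Big(\sum_{e\supseteq S}\pi_e\Big)^2\le n^{-c}M, \tag{7}
$$

$$
\sum_{|S|=2}\mathbb E\Big(\sum_{e\supseteq S}\omega_{|e|}\pi_e\Big)^2\le\binom n2\frac{(\sum_d\omega_dp_d)^2}{tp}+n^{-c}M. \tag{8}
$$

We now return to labelled nodes. For a vector of labels, let $\chi$ be $1$ if all coordinates equal $1$, $-1$ if all equal $2$, and $0$ otherwise. For a node $i$ and a labelling $z$, define

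$$
v_e=\varepsilon\beta_e\big(s_{|e|}\chi-(g^1-g^2)\big)(z_{e\setminus i})\ \text{ if }i\in e,\qquad v_e=0\ \text{ otherwise}. \tag{9}
$$

This vector vanishes on visible layers. For a vector $q$ of hyperedge probabilities, let $\mathsf A_q$ be the resulting law of the similarity matrix.

**Lemma 9.** *There are functions $J_i(z)\ge0$, not depending on $z_i$, with $\mathbb E_zJ_i(z)\le n^{-c}$ and the following property. For all $i$ and $z$, and all vectors $q,q'$ with $q_e,q'_e\in[\beta_e/2,2\beta_e]$,*

$$
\mathrm{TV}(\mathsf A_q,\mathsf A_{q'})\le\sqrt{J_i(z)}+\Big(\sum_e\frac{(q'_e-q_e-v_e)^2}{\beta_e}\Big)^{1/2}.
$$

*If $\mathcal U$ is empty, this holds with $J_i=0$.*

### C.2 Part 2: Ambiguous Nodes

Suppose $\gamma<1$. Fix $\eta\in(0,1-\gamma)$ and an integer $h\ge1$. Take disjoint sets $I_1,\dots,I_h$ of $\lceil n^{1-\eta}\rceil$ nodes each, with union $I$. For $i\in I$, let $\mathcal S_i$ be the family of possible hyperedges $e$ with $e\cap I=\{i\}$. These families are disjoint.

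To *tilt* node $i$, add to the probability of each $e\in\mathcal S_i$ the quantity

$$
-\tfrac12\big(\mathbb 1\{z_i=1\}-\mathbb 1\{z_i=2\}\big)\,\varepsilon\beta_e\,(g^1-g^2)(z_{e\setminus i}).
$$

All probabilities remain in $[\beta_e/2,2\beta_e]$. For $\mathbf i=(i_1,\dots,i_h)\in I_1\times\dots\times I_h$, let $Q_{\mathbf i}$ be the law of $(z,H)$ when $z$ is uniform and $i_1,\dots,i_h$ are tilted. Let $Q$ be the average of these laws, and let $P$ be the original law.

**Lemma 10.** $\mathrm{TV}(P,Q)=o(1)$.

It therefore suffices to bound the success probability under $Q_{\mathbf i}$, uniformly in $\mathbf i$. Let $q(z)$ be the vector of hyperedge probabilities under $Q_{\mathbf i}$.

Take $i=i_l$ with $z_i=2$, and let $z'$ be obtained by changing $z_i$ to $1$. There are three kinds of sets $e$.

- If $e\in\mathcal S_i$, then $q_e(z')-q_e(z)=v_e$ by (9).
- If $i\notin e$, then $q_e(z')-q_e(z)=0=v_e$.
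- Otherwise $e$ contains $i$ and another node of $I$, and $|q_e(z')-q_e(z)-v_e|\le C\varepsilon\beta_e$.

By (4), the sum of $\beta_e$ over the third kind is at most $C|I|D/n$. Lemma 9 gives

$$
\mathrm{TV}(\mathsf A_{q(z)},\mathsf A_{q(z')})\le\sqrt{J_i(z)}+C\sqrt{n^{-\eta}\log n}.
$$

Let $\bar z$ be obtained from $z$ by changing every label $2$ among $i_1,\dots,i_h$ to $1$. Process these coordinates one at a time. The law of each intermediate vector is at most $2^h$ times the uniform law. Hence

$$
\mathbb E_z\,\mathrm{TV}(\mathsf A_{q(z)},\mathsf A_{q(\bar z)})=o(1).
$$

At a cost of $o(1)$, we may thus draw $A$ from $\mathsf A_{q(\bar z)}$. Then $A$ is independent of $z$ given $\bar z$.

Let $\nu$ count the indices $l$ with $z_{i_l}\in\{1,2\}$, so $\nu\sim\mathrm{Bin}(h,2/K)$. Given $\bar z$, the vector $z$ is uniform on $2^\nu$ labellings. These induce distinct partitions if labels $1$ and $2$ both occur outside $I$, which has probability $1-o(1)$. Every estimator therefore succeeds with probability at most

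$$
\mathbb E2^{-\nu}+o(1)=(1-1/K)^h+o(1).
$$

Since $h$ is arbitrary, Theorem 2 follows. $\square$

## D Proofs of the Lemmas

**Proof of Lemma 1.** Let $Z^*_{ij}=\mathbb 1\{z_i=z_j\}$, which is feasible. For $i\ne j$,

$$
\mathbb EA_{ij}-\mathbb E_0A_{ij}=(1+o(1))\vartheta Z^*_{ij}.
$$

Feasible matrices have entries in $[0,1]$, so $\langle\mathbb E\widetilde A,Z^*-\widehat Z\rangle\ge\frac\vartheta3\sum_{i,j}|Z^*_{ij}-\widehat Z_{ij}|$.

For sign vectors $u,v$, the quantity $u^\top(\widetilde A-\mathbb E\widetilde A)v$ is a sum of independent centered terms, one for each $e$. They are bounded by $L^2$ and have total variance $O(nD)$. By Bernstein's inequality and a union bound over $4^n$ choices, the maximum is $O(n\sqrt D)$ with probability $1-o(1)$. Optimality of $\widehat Z$ and Grothendieck's inequality give

$$
\sum_{i,j}|Z^*_{ij}-\widehat Z_{ij}|\le\frac{Cn\sqrt D}{\vartheta}\le\frac{Cn^2}{\sqrt{\log n}}.
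$$

Call a row *good* if its $\ell_1$-error is at most $n(\log n)^{-1/4}$. All but $o(n)$ rows are good. Good rows from one cluster are at distance $o(n)$, and good rows from different clusters are at distance $(2+o(1))n/K$. So a ball of radius $n/(2K)$ contains good rows from at most one cluster.

While some cluster has no assigned good row, a ball around one of its good rows contains $(1-o(1))n/K$ unassigned rows. By induction, each rounding step selects all but $o(n)$ nodes of a new cluster and only $o(n)$ other nodes. $\square$

**Proof of Lemma 2.** Put $r=|S|$ and $x_r=2/(r+1)$, so that $\zeta_r=1-\delta-x_r>0$. For $2\le\sigma\le r$,

$$
\sigma-2+x_r\ge x_r\binom\sigma2,
$$

with equality at $\sigma=r$. By (4), the total probability of the hyperedges whose intersection with $S$ is a prescribed set of size $\sigma$ is at most

$$
Cn^{\delta+1-\sigma}\le Cn^{-x_r\binom\sigma2-\zeta_r}. \tag{10}
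$$

(a) Classify the covers by which pairs receive the same hyperedge and by the intersections of the hyperedges with $S$. There are $O(1)$ classes. A spurious cover uses at least two distinct hyperedges, and together they contain all $\binom r2$ pairs. By independence and (10),

$$
\mathbb EF_S\le Cn^{-x_r\binom r2-2\zeta_r}=Cn^{-\zeta_r}Dn^{1-r}.
$$

(b) Let $\Xi_{ij}$ count the present covers of all sets $S\supseteq\{i,j\}$. A hyperedge $e$ is used by at most $\sum_{\{i,j\}\subseteq e}\Xi_{ij}$ present covers. By Markov's inequality and a union bound, it suffices to show that every fixed moment of $\Xi_{ij}$ is $O(1)$.

Expand a power of $\Xi_{ij}$ and sum over one cover at a time. It is then enough to prove

$$
\mathbb E[\Xi_{ij}\mid\text{all members of }\mathcal F\text{ are present}]=O(1)
$$

for every family $\mathcal F$ of $O(1)$ possible hyperedges.

Let $U$ consist of $i$, $j$ and the nodes of $\mathcal F$. There are $O(n^{r-k})$ sets $S\supseteq\{i,j\}$ with $|S|=r$ and $|S\cap U|=k$, where $k\ge2$. The $\binom r2-\binom k2$ pairs that meet $S\setminus U$ must be assigned to hyperedges outside $\mathcal F$. There are $O(1)$ ways to use members of $\mathcal F$. By (10), the conditional expected number of present covers of $S$ is therefore $O(n^{-x_r(\binom r2-\binom k2)})$. The claim follows from

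$$
x_r\Big(\binom r2-\binom k2\Big)=\frac{(r-k)(r+k-1)}{r+1}\ge r-k.\qquad\square
$$

**Proof of Lemma 3.** Take $\eta=\frac12\min\{c_1,\delta/2\}$ and $\Lambda=n^\eta$. Let $\mathcal G$ be the event in Lemma 2(b). By splitting the weights into positive and negative parts, we may assume $w_S\in[0,1]$. Put $\Phi=\sum_Sw_SF_S$. Lemma 2(a) gives $\mathbb E\Phi\le CmDn^{-c_1}$.

Give each spurious cover of $S$ the weight $w_S$. Let $\Phi'$ be the largest total weight of a family of present spurious covers in which each hyperedge is used by at most $\Lambda$ members. Then $\Phi'\le\Phi\le n^{O(1)}$, and $\Phi'=\Phi$ on $\mathcal G$. Taking $q$ large in Lemma 2(b) gives $|\mathbb E\Phi'-\mathbb E\Phi|\le1$.

The probability that a cover is present is $1+O(\varepsilon)$ times its value under $\mathbb E_0$. Therefore

$$
|\mathbb E\Phi'-\mathbb E_0\Phi|\le1+Cm\mu n^{-c_1}=o(m\mu).
$$

The function $\Phi'$ is nondecreasing in $H$. Fix an optimal family. Deleting a hyperedge decreases $\Phi'$ by at most the weight of the members that use it. Each such decrease is at most $\Lambda$, and their sum is at most $L^2\Phi'$. Applying the self-bounding inequality to $\Phi'/\Lambda$ with deviation $u/\Lambda$, where $u=\tau m\mu/2$, gives

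$$
\mathbb P(|\Phi'-\mathbb E\Phi'|\ge u)\le2\exp\Big(-\frac{u^2}{2L^2\Lambda(\mathbb E\Phi+u)}\Big)\le2\exp\Big(-\frac{cm\min\{n^{c_1},\mu\}}{\Lambda}\Big).
$$

The choice of $\eta$ completes the proof. $\square$

**Proof of Lemma 4.** The difference of scores is a sum of independent bounded terms. Only sets inside the cluster of $i$ contribute to its mean, which is

$$
(1+o(1))\mu\Big(\sum_{d\in\mathcal V}b_ds_d^2K^{1-d}+\kappa\sum_{d\in\mathcal U}(d-1)b_ds_dK^{1-d}\Big)=(4\gamma+o(1))\mu .
$$

By (5), its variance is $(8\gamma+o(1))D$. Since $\mu=o(D)$ and $\mu^2=D\log n$, Bernstein's inequality bounds the probability that it is below $5\tau\mu$ by

$$
n^{-(4\gamma-5\tau)^2/(16\gamma)+o(1)}.
$$

This is $o(1/n)$ for small $\tau$. Take a union bound over $i$ and $k$. $\square$

**Proof of Lemma 5.** Suppose the conclusion fails for some $y$. Then there are a set $I$ of $m=\lfloor s/2\rfloor+1$ nodes, labels $k_i$ and signs $\sigma_i$ such that $\Psi_1+\Psi_2>2\tau m\mu$, where

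$$
\Psi_1=\sum_{i\in I}\sigma_i\big(T_i^{k_i}(y)-T_i^{k_i}(z)\big),\qquad \Psi_2=\sum_{i\in I}\sigma_i\big(\widehat T_i^{k_i}(y)-T_i^{k_i}(y)\big).
$$

For a given $m$, there are at most $(nK)^{2m}(2nK)^m\le n^{4m}$ choices of $y$, $I$, the labels and the signs. Fix one choice.

We have $\Psi_1=\sum_ew_e(H_e-\beta_e)$ with $|w_e|\le C$. Moreover, $w_e=0$ unless $e$ contains a node of $I$ and a different node at which $y$ and $z$ disagree. By (4), the sum of $\beta_e$ over such sets is at most $CmsD/n\le C\rho mD$. Hence $|\mathbb E\Psi_1|\le C\rho m\mu$ and $\operatorname{Var}\Psi_1\le C\rho mD$. For small fixed $\rho$, Bernstein's inequality gives

$$
\mathbb P(\Psi_1>\tau m\mu)\le\exp(-c\tau^2m\log n/\rho)\le n^{-6m}.
$$

If $\mathcal V$ is empty, then $\Psi_2=0$. Otherwise (2) and (6) give $\Psi_2=\sum_Sw_S(F_S-\mathbb E_0F_S)$, where $|w_S|\le C$ and $w_S=0$ unless $S$ meets $I$. By Lemma 3,

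$$
\mathbb P(\mathcal G\cap\{\Psi_2>\tau m\mu\})\le n^{-6m}.
$$

The total failure probability is at most $o(1)+2\sum_{m\ge1}n^{-2m}=o(1)$. $\square$

**Proof of Lemma 6.** Conditional on $e,e'\in\mathcal B$, the variables $X_f$ are independent. Their means are $at\beta_f$, except that $X_e$ and $X_{e'}$ have means $t\beta_e$ and $t\beta_{e'}$.

Each event $\{W_{ij}\ge1\}$ is increasing and has probability at least $1-\exp(-tp)\ge(1-p)tp$. Harris's inequality gives the lower bound.

For the upper bound, suppose all these events occur. Assign to each pair of $G$ a present hyperedge containing it. This partitions $G$ into blocks that are assigned to distinct hyperedges. The probability is therefore at most

$$
\sum_{\text{partitions of }G}\ \prod_{\text{blocks }G'}\phi(G'),
$$

where $\phi(G')$ is the sum of the means of $X_f$ over all $f$ containing every node of $G'$.

If $G'$ is a single pair, then $\phi(G')\le(1+n^{-c})tp$, because (P2) and (P3) control the extra contributions of $e$ and $e'$. Otherwise $G'$ spans $\sigma\ge3$ nodes. Then (P1) and (P2) give

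$$
\phi(G')\le n^{-c}p^{\binom\sigma2}\le n^{-c}p^{|G'|}.
$$

Since $|G'|\le L^2$, this is at most $n^{-c/2}(tp)^{|G'|}$ when $t\ge n^{-c_0}$ and $c_0=c/(2L^2)$. There are $O(1)$ partitions, so the partition into single pairs gives the main term. $\square$

**Proof of Lemma 7.** Let $\mathcal L$ denote a law, and put

$$
\Delta_e(t)=\mathrm{KL}\big(\mathcal L(Y\mid X_e=1)\,\|\,\mathcal L(Y\mid\mathcal C_e)\big).
$$

*Step 1: the derivative of the entropy.* Fix the host, some $e\in\mathcal B$ and $t>0$. Let $P_W$ be the law of $W$, and let $P_e^0,P_e^1$ be its laws given $X_e=0$ and $X_e=1$. With $q_e=t\beta_e$ we have $P_W=(1-q_e)P_e^0+q_eP_e^1$.

The law $P_e^1$ is a translate of $P_e^0$, so the two have the same entropy. Consequently

$$
\frac{\partial\,\mathrm{Ent}(P_W)}{\partial q_e}=-\sum_w(P_e^1-P_e^0)(w)\log P_W(w)=\mathrm{KL}(P_e^1\|P_W)-\mathrm{KL}(P_e^0\|P_W).
$$

Also $\mathrm{KL}(P_e^0\|P_W)\le-\log(1-q_e)\le2\beta_e$.

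The host has the same law given $X_e=1$ as given $e\in\mathcal B$. By the chain rule,

$$
\mathbb E\big[\mathrm{KL}(P_e^1\|P_W)\mid e\in\mathcal B\big]=\mathrm{KL}\big(\mathcal L(Y\mid X_e=1)\,\|\,\mathcal L(Y\mid e\in\mathcal B)\big)=\log\frac1{r_e}+\Delta_e .
$$

The last equality holds because $\mathcal C_e$ is determined by $Y$ and $\{X_e=1\}\subseteq\mathcal C_e\subseteq\{e\in\mathcal B\}$. Summing over $e$,

$$
\frac d{dt}\mathrm{Ent}(W\mid\mathcal B)\ge\sum_ea\beta_e\Big(\log\frac1{r_e(t)}+\Delta_e(t)-2\beta_e\Big). \tag{11}
$$

*Step 2: the first term accounts for almost all the entropy.* Put $t_0=n^{-c_0}$. Since $r_e$ is nondecreasing in $t$, Lemma 6 gives $r_e(t)\le(1+n^{-c})(\max\{t,t_0\}p)^{m_e}$. Using $\int_0^1\log(1/\max\{t,t_0\})\,dt=1-t_0$, we get

$$
\int_0^1\sum_ea\beta_e\log\frac1{r_e(t)}\,dt\ge M\Big(\log\frac1p+1-n^{-c}\Big).
$$

The entropy is zero at $t=0$. At $t=1$, each $W_{ij}$ is a nonnegative integer with mean $p$. The geometric law maximizes entropy under this constraint, so

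$$
\mathrm{Ent}(W\mid\mathcal B)\le\binom n2\big((1+p)\log(1+p)-p\log p\big)\le M\Big(\log\frac1p+1+p\Big).
$$

Since $p$ and all $\beta_e$ are at most $n^{-c}$, integrating (11) yields

$$
\int_0^1\sum_ea\beta_e\Delta_e(t)\,dt\le n^{-c}M.
$$

The integrand is nonnegative, so it is at most $4n^{-c}M$ at some $t\in[1/4,1/2]$.

*Step 3: from divergence to the posterior.* The two laws defining $\Delta_e$ have densities $\pi_e/(a\lambda_e)$ and $\widetilde\pi_e/(a\lambda_e)$ with respect to $\mathcal L(Y)$. Pinsker's inequality gives $\mathbb E|\pi_e-\widetilde\pi_e|\le a\lambda_e\sqrt{2\Delta_e}$. Sum over $e$ and apply Cauchy–Schwarz, using $\sum_ea\lambda_e\le M$. $\square$

**Proof of Lemma 8.** We first prove both bounds for $\widetilde\pi$. Let $e\ne e'$ and $\sigma=|e\cap e'|$. These sets contain $m_e+m_{e'}-\binom\sigma2$ pairs in total, so Lemma 6 gives

$$
\mathbb E\,\widetilde\pi_e\widetilde\pi_{e'}=(1+O(n^{-c}))\,\frac{a\lambda_e\cdot a\lambda_{e'}}{(tp)^{\binom\sigma2}}. \tag{12}
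$$

On the diagonal, $\mathbb E\widetilde\pi_e^2=a\lambda_e^2/r_e$. For $|e|=2$ this agrees with (12), by (P3). For $|e|\ge3$ it is at most $n^{-c}a\lambda_e$, by (P2). Summing (12) over $e'$ with (P1), we obtain

$$
\sum_{e,e':\,|e\cap e'|\ge3}\mathbb E\,\widetilde\pi_e\widetilde\pi_{e'}\le n^{-c}M. \tag{13}
$$

This implies (7) for $\widetilde\pi$.

For (8), fix a pair $S$ and expand the square. By (12), the terms with $e\cap e'=S$ contribute

$$
\frac1{tp}\sum_{e\cap e'=S}\omega_{|e|}\omega_{|e'|}\,a\lambda_e\,a\lambda_{e'}+O(n^{-c}p).
$$

By (4), extending this sum to all $e,e'\supseteq S$ changes the expression by $O(p/n)$. The extended main term is $(\sum_d\omega_dp_d)^2/(tp)$. After summing over $S$, the terms with $|e\cap e'|\ge3$ are controlled by (13). This proves (8) for $\widetilde\pi$.

To pass to $\pi$, let $|S|\in\{2,3\}$ and define

$$
y=\sum_{e\supseteq S}\omega_{|e|}\pi_e,\qquad \widetilde y=\sum_{e\supseteq S}\omega_{|e|}\widetilde\pi_e,\qquad N_S=\sum_{e\supseteq S}X_e,
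$$

with $\omega\equiv1$ when $|S|=3$. We claim that

$$
y^2\le\widetilde y^2+4|y-\widetilde y|+2\,\mathbb E[N_S(N_S-1)\mid Y]. \tag{14}
$$

If $|y|\le2$, this follows from $y^2=y(y-\widetilde y)+y\widetilde y\le2|y-\widetilde y|+(y^2+\widetilde y^2)/2$. If $|y|>2$, then $\bar N=\mathbb E[N_S\mid Y]\ge|y|>2$. Hence $y^2\le2\bar N(\bar N-1)$, and Jensen's inequality gives (14).

Take expectations in (14) and sum over $S$. The middle terms total at most $n^{-c}M$ by Lemma 7. The variables $X_e$ are independent, so $\mathbb EN_S(N_S-1)\le(\mathbb EN_S)^2\le C(pn^{2-|S|})^2$. The last terms therefore total $O(pM)$. $\square$

**Proof of Lemma 9.** *Step 1: reduction to a derivative.* For a direction $w$, let $\|w\|_q$ be the $\ell_1$-norm of $\frac d{d\theta}\mathsf A_{q+\theta w}$ at $\theta=0$. This is a seminorm in $w$. Integrating along the segment from $q$ to $q'$ gives

$$
\mathrm{TV}(\mathsf A_q,\mathsf A_{q'})\le\tfrac12\sup_{\bar q}\big(\|v\|_{\bar q}+\|q'-q-v\|_{\bar q}\big),
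$$

where $\bar q$ ranges over the segment.

Suppose $A$ is a function of a richer observation. Then $\|w\|_q$ is at most the expected absolute value of that observation's log-likelihood derivative. In particular, it is at most the square root of its Fisher information. Taking the observation to be $H$ gives

$$
\|w\|_q^2\le\sum_e\frac{w_e^2}{q_e(1-q_e)}\le4\sum_e\frac{w_e^2}{\beta_e}.
$$

This handles the second term. If $\mathcal U$ is empty, then $v=0$ and we are done. Otherwise it remains to bound $\|v\|_q$ uniformly over the allowed $q$.

*Step 2: splitting into reference models.* Color the sets $e\in\mathcal E$ independently. Each color $1,\dots,R$ has probability $a$, and color $0$ has probability $\beta_*$. Given the colors, draw the $H_e$ independently, with mean

$$
\lambda_e+\frac{\theta v_e}{Ra}\ \text{ for a nonzero color},\qquad \frac{q_e-Ra\lambda_e}{\beta_*}\ \text{ for color }0 .
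$$

The first is a probability for small $|\theta|$. The second lies in $[0,1]$ because $\lambda_e\le\beta_e/2\le q_e\le\beta_*$. Draw the visible layers independently with means $q_e$. The resulting $H$ has independent coordinates with means $q+\theta v$.

Reveal the colors, the visible hyperedges and the hyperedges of color $0$. Their joint law does not depend on $\theta$. Also reveal the similarity matrix of each nonzero color. This observation determines $A$.

Given the data revealed first, the $R$ matrices are independent, and the law of each depends only on its own color class. At $\theta=0$, a color class together with its matrix is a copy of $Y$. The log-likelihood derivative for this copy is the conditional expectation, given $Y$, of the derivative for $X$. It equals

$$
\sum_{e\in\mathcal E}\frac{v_e\,u_e}{Ra\,\lambda_e(1-\lambda_e)},\qquad u_e=\pi_e-\lambda_e\mathbb 1\{e\in\mathcal B\}=\pi_e-\mathbb E[\pi_e\mid\mathcal B].
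$$

The $R$ derivatives are conditionally independent and centered. Hence $\|v\|_q^2\le J_i(z)$, where

$$
J_i(z)=R\,\mathbb E\Big(\sum_{e\in\mathcal E}\frac{v_e\,u_e}{Ra\,\lambda_e(1-\lambda_e)}\Big)^2 .
$$

This expectation is taken in the reference model. It does not depend on $q$, and it depends on $z$ only through $v$.

*Step 3: averaging over the labels.* For a nonempty set $U$ of nodes, put

$$
\varphi_U(z)=\prod_{j\in U}\Big(\mathbb 1\{z_j=1\}-\frac1K\Big)-\prod_{j\in U}\Big(\mathbb 1\{z_j=2\}-\frac1K\Big).
$$

These functions are bounded by $2$ and are orthogonal under the uniform law of $z$. For $e\ni i$ with $|e|=d\in\mathcal U$, expanding the indicators in (9) gives

$$
\frac{v_e}{\varepsilon\beta_e}=(s_dK^{2-d}-\kappa)\sum_{j\in e\setminus i}\varphi_{\{j\}}+\sum_{U\subseteq e\setminus i,\ |U|\ge2}s_dK^{|U|+1-d}\varphi_U .
$$

Let $\omega_d=(s_dK^{2-d}-\kappa)/(1-t\beta_d)$. Substitute the expansion into $J_i$ and use orthogonality, together with $Ra\ge1/2$ and $t\ge1/4$. In each resulting square, replacing $u_e$ by $\pi_e$ can only increase the expectation, since $u_e=\pi_e-\mathbb E[\pi_e\mid\mathcal B]$. Writing $S=U\cup\{i\}$ and using $\pi_e\ge0$, we obtain

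$$
\sum_i\mathbb E_zJ_i(z)\le CR\varepsilon^2\Big[\sum_{|S|=2}\mathbb E\Big(\sum_{e\supseteq S}\omega_{|e|}\pi_e\Big)^2+\sum_{|S|\ge3}\mathbb E\Big(\sum_{e\supseteq S}\pi_e\Big)^2\Big].
$$

The second sum is at most $2^L$ times the left side of (7). For the first sum, the definition of $\kappa$ gives

$$
\sum_{d\in\mathcal U}(d-1)b_d(s_dK^{2-d}-\kappa)=0.
$$

Since $p_d$ is proportional to $(d-1)b_d$, it follows that $\sum_d\omega_dp_d=O(n^{-c}p)$. Thus (8), applied after rescaling $\omega$ by a constant, bounds the first sum by $n^{-c}M$.

Finally, $R\varepsilon^2M\le Cn\log n$. The reference model is invariant under permutations of the nodes, so $\mathbb E_zJ_i$ is the same for every $i$. Dividing by $n$ gives $\mathbb E_zJ_i\le n^{-c}$. $\square$

**Proof of Lemma 10.** The labels have the same law under $P$ and $Q$, so it suffices to condition on a balanced $z$. Let $\Gamma_i$ be the likelihood ratio for tilting node $i$. The families $\mathcal S_i$ are disjoint, so under $P$ the $\Gamma_i$ are independent with mean one. The density of $Q$ is $\prod_{l=1}^h\bar\Gamma_l$, where $\bar\Gamma_l=|I_l|^{-1}\sum_{i\in I_l}\Gamma_i$.

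For probabilities $q,q'=(1+O(\varepsilon))\beta_e$,

$$
\mathrm{KL}(\mathrm{Bern}(q')\,\|\,\mathrm{Bern}(q))=(1+o(1))\frac{(q'-q)^2}{2\beta_e}.
$$

By (5), the mean of $\log\Gamma_i$ under the tilted law is therefore at most

$$
(1+o(1))\frac{\varepsilon^2}{8}\sum_{e\ni i}\beta_e(g^1-g^2)^2(z_{e\setminus i})=(\gamma+o(1))\log n .
$$

Changing one $H_e$ changes $\log\Gamma_i$ by $O(\varepsilon)$, so its variance is $O(\varepsilon^2D)=O(\log n)$.

Fix $\gamma<\gamma'<1-\eta$. Chebyshev's inequality under the tilted law gives, uniformly in $i$,

$$
\mathbb E_P\big[\Gamma_i\,\mathbb 1\{\Gamma_i>n^{\gamma'}\}\big]=o(1).
$$

The average over $I_l$ of $\Gamma_i\mathbb 1\{\Gamma_i\le n^{\gamma'}\}$ thus has mean $1-o(1)$ and variance at most $n^{\gamma'}/|I_l|=o(1)$. It follows that $\mathbb E_P|\bar\Gamma_l-1|=o(1)$. By independence,

$$
\mathbb E_P\Big|\prod_{l=1}^h\bar\Gamma_l-1\Big|\le\sum_{l=1}^h\mathbb E_P|\bar\Gamma_l-1|=o(1).\qquad\square
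$$
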